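# The Price of Immediate Offloading: Tight Competitive Ratios for Deadline-Aware Edge Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deadline-aware mobile edge computing (MEC), a task is offloaded as soon as it is generated, and a task pushed out of a queue is lost. We ask what fraction of the achievable deadlines any such system can guarantee. We answer up to constant factors for a burst of tasks that arrive one by one before execution begins. There are $E$ servers, each task may use an arbitrary set of at most $L$ of them, and task sizes lie in $[1,\rho]$. The optimal deterministic competitive ratio is $\Theta(\log\log\rho)$, whereas rerunning the offline-optimal shortest-first algorithm at every arrival can lose a factor $\lfloor\log_2\rho\rfloor$ on one server. Against an oblivious adversary, the optimal randomized ratio on unrelated servers is $\Theta(\min\{L,\log\log\rho/\log\log\log\rho\})$. On identical servers, a third term $\log E/\log\log E$ enters the minimum. We also determine the randomized ratio of any-order interval selection with revocation and machine eligibility. The constant ratio known for one machine becomes $\Theta(\log E/\log\log E)$ when $L$ and the length of the line are unrestricted.

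**Index Terms.** Competitive analysis, computation offloading, deadline scheduling, interval selection, mobile edge computing.

## I. Introduction

### A. Background

A common measure of an MEC system is its service ratio, the fraction of tasks that finish on time. For one server and a known set of tasks, Moore's algorithms maximize this ratio [2].

Nguyen *et al.* [1] build a decentralized scheme on the same offline problem. A user with a new task contacts its $L$ nearest servers, inspects their queues, and offloads at once. Each server orders its queue by an optimal shortest-first algorithm. A fast outage test tells the user whether the new task would survive.

### B. Motivation and Main Contributions

The outage test is fast because a server reports only the tasks it has kept. The scheme thus makes two irreversible decisions. A task never changes server, and a discarded task is never reconsidered. The optimality proof in [1] concerns one fixed set of tasks and accounts for neither decision.

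This raises a natural question. *How many on-time tasks must be lost through these two decisions, and how should users and servers act to lose the fewest?* We study it for a single burst of arrivals. Throughout, logarithms are binary, and
$$\varphi(x)=\log x/\log\log x\quad(x\ge16),\qquad \varphi(x)=2\quad(x<16).$$
Our contributions are as follows.

1. We show that reoptimizing the queue at each arrival has competitive ratio at least $\lfloor\log\rho\rfloor$. A deterministic reservation rule achieves $O(\log\log\rho)$ on any number of servers, and this is optimal.
2. We give a randomized policy with ratio $O(\min\{L,\varphi(\log\rho)\})$. On identical servers its ratio is also $O(\varphi(E))$, however large $\rho$ is. It uses only information from the servers that the user contacts.
3. We prove matching randomized lower bounds. They hold even if servers may recall discarded tasks, so immediate offloading alone causes this loss.

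Section II reviews earlier work, and Section III states the problem and the main theorem. Section IV develops the algorithms. Section V proves their optimality, and Section VI concludes.

## II. Related Work

The offline algorithm of [1] scans tasks by increasing size and keeps each one that fits. This is Moore's first algorithm [2], whose structure and fast implementations are treated in [3]. Online throughput has mostly been studied for tasks that arrive while the machines run, in edge systems [4] and in scheduling theory [5], [6]. There, arrival order is tied to time. Within a burst, deadlines arrive in any order.

The closest work concerns intervals that arrive in arbitrary order on one line, with acceptances that can be revoked. On a line of $K$ points, Garay *et al.* [7] proved that the deterministic ratio is $\Theta(\log K)$; see also [8]. Our deterministic bounds adapt their halving rule and halving adversary to tasks with slack and to many servers. Adler and Azar [9] obtained a constant randomized ratio, and Emek, Halldórsson and Rosén [10] improved it to 6. We use the latter algorithm as a subroutine. The super-constant randomized lower bound of Canetti and Irani [11] requires weighted intervals.

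Eligibility constraints by themselves also allow constant ratios, as in online matching [12] and assignment with free disposal [13]. Our randomized bounds show that unweighted intervals and eligibility together do not. To our knowledge, this combination has not been analyzed before. The lower bound nests the triangular instance of [12]. The upper bound borrows from Cabello and Pérez-Lantero [14] the idea of cutting the line into windows that each certify one interval.

## III. System Model and Problem Formulation

### A. System Model

There are $E$ single-core servers. Task $j$ has a set $S_j$ of at most $L\le E$ eligible servers. On $e\in S_j$ it has size $p_{je}\in[1,\rho]$ and deadline $d_{je}\ge p_{je}$. A set of tasks is *feasible* on a server if it can be run without preemption from time 0 with no missed deadline.

The servers are *identical* if $p_{je}$ and $d_{je}$ do not depend on $e$. In general they are *unrelated*. The outage condition of [1, Definition 1] is the case
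$$p_{je}=\alpha_j/\alpha_{\min},\qquad d_{je}=f_e(\beta_j-t_j-\tau_{je})/\alpha_{\min}.$$
Here $\alpha_j\ge\alpha_{\min}$ is the cycle count, $\beta_j$ the deadline, $t_j$ the generation time, $\tau_{je}$ the upload delay and $f_e$ the server frequency. We call these *MEC instances*. They include all instances with identical servers. We allow arbitrary sets $S_j$ and do not model channel contention.

### B. Offloading Model

Tasks arrive one by one, and execution starts after the last arrival. A policy knows $E$, $L$ and $\rho$, but not the future tasks. It must immediately place each task in the queue of one eligible server or drop it. It may also drop queued tasks, and it must keep every queue feasible. Tasks do not move, and dropped tasks do not return.

### C. Problem Formulation

Let $\mathrm{ALG}$ be the final number of queued tasks. Let $\mathrm{OPT}$ be the largest number that can be served offline.

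**Definition 1.** A policy is *$c$-competitive* if $\mathrm{OPT}\le c\,\mathbb E[\mathrm{ALG}]$ for every task list fixed in advance.

**Theorem 1.** *Let $1\le L\le E$ and $\rho\ge4$. Up to absolute constant factors, the optimal competitive ratios are as follows.*

| Servers | Deterministic | Randomized |
|---|---|---|
| Unrelated | $\log\log\rho$ | $\min\{L,\varphi(\log\rho)\}$ |
| Identical | $\log\log\rho$ | $\min\{L,\varphi(E),\varphi(\log\rho)\}$ |

*For MEC instances, the deterministic ratio is therefore $\Theta(\log\log\rho)$. When $E\ge\log\rho$, their randomized ratio is $\Theta(\min\{L,\varphi(\log\rho)\})$.*

For comparison, consider the rule underlying [1]. At each arrival it runs the shortest-first algorithm on the queue and the new task, and drops whatever is left out.

**Proposition 1.** *On one server, this rule has competitive ratio at least $h=\lfloor\log\rho\rfloor$.*

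*Proof.* Let $\varepsilon=2^{-h}$, and write tasks as (size, deadline). For $i=h-1,\dots,0$, present $X_i=(2^i,2^i)$ and then
$$Y_i=\big((1+\varepsilon)2^i,\ (1+\varepsilon)(2^{i+1}-1)\big).$$
Task $X_i$ must start at time 0. Task $Y_i$ cannot follow it, because $\varepsilon2^i<1+\varepsilon$. The rule therefore drops $Y_i$ and then replaces $X_i$ by the shorter $X_{i-1}$. It ends with one task, although $Y_0,\dots,Y_{h-1}$ are all on time in that order. ∎

**Example 1.** For $h=3$ the list is $(4,4)$, $(4.5,7.875)$, $(2,2)$, $(2.25,3.375)$, $(1,1)$, $(1.125,1.125)$. The rule keeps only $(1,1)$. The sixth, fourth and second tasks can all be served.

## IV. Proposed Algorithms

### A. A Logarithmic Time Axis

Divide time into *cells*: cell 0 is $[0,1)$, and cell $k\ge1$ is $[2^{k-1},2^k)$. A task with size $p$ and deadline $d$ on some server is *loose* there if $d\ge4p$, and *tight* otherwise.

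- The *span* of a tight task is the set of cells that meet $[d-p,d)$.
- The span of a loose task is the single cell $k$ with $2^k\le d<2^{k+1}$. Its *width* is $w=p/2^{k-1}<1$.

A tight task has $d<4\rho$. Hence tight spans are intervals within the first $K=\lceil\log\rho\rceil+3$ cells.

**Lemma 1.** *Consider a set of tasks on one server.*

1. *The set is feasible if its tight spans are pairwise disjoint and avoid its loose spans, and the widths in each cell sum to at most 1.*
2. *If the set is feasible, each cell lies in at most 8 tight spans, and the widths in each cell sum to less than 4.*

*Proof.* For the first part, run each tight task in $[d-p,d)$ and the loose tasks back to back in their cells.

For the second, a tight task whose span contains cell $k$ has $p>2^{k-3}$ and must start before $2^k$. Nine such tasks cannot all do so. The loose tasks of cell $k$ finish before $2^{k+1}$, which bounds their total width. ∎

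### B. Deterministic Reservation Admission

Each server holds pairwise disjoint *reservations*. A reservation is either the span of one tight task or a single cell, called a *bin*, that holds loose tasks. In Algorithm 1, $|I|$ is the number of cells in $I$.

> **Algorithm 1: Reservation Admission**
>
> A server is willing to take a task with span $I$ if one of these rules applies.
>
> 1. $I$ meets no reservation. Reserve $I$ for the task, as a bin if the task is loose.
> 2. $I$ lies inside the reservation $J$ of a tight task, and either the new task is loose or $|I|\le|J|/2$. Drop the old task and replace $J$ by $I$, as a bin if the new task is loose.
> 3. The task is loose, $I$ is a bin, and adding the task keeps the total width at most 1. Add it.
> 4. The task is loose, $I$ is a bin, the task does not fit, and the widest task in the bin is at least twice as wide. Replace that task.
>
> The user offloads to any willing server, which applies the rule. If no server is willing, the task is dropped.

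By Lemma 1, all queues stay feasible.

**Lemma 2.** *Algorithm 1 is $(25\log K+63)$-competitive. If every task is loose on all its eligible servers, it is 14-competitive.*

*Proof.* See Appendix A. ∎

### C. Randomized Ticket Offloading

Tight tasks lead to the following *interval problem* on a line of $K\ge2$ cells. Task $j$ has an interval $I_{je}$ on each $e\in S_j$, and each server must keep pairwise disjoint intervals. The rules on offloading and dropping are unchanged. The intervals are *common* if $I_{je}$ does not depend on $e$.

Each server will filter the tasks it receives by the following result.

**Fact 1** ([10, Section 7]). *There is a randomized online algorithm that maintains pairwise disjoint intervals, accepting an interval only on its arrival and possibly dropping it later. For every fixed input sequence, its expected final size is at least $1/6$ of the maximum number of pairwise disjoint input intervals.*

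It remains to choose the server. A server gains most from an interval that is much shorter than the overlapping intervals it has already been offered. Algorithm 2 records these offers as *tickets*, which are copies of intervals. Each ticket gives its server a small chance of receiving the task.

> **Algorithm 2: Ticket Offloading**, with integer parameter $R\ge2$
>
> Each server partitions the line into intervals called *blocks*, each with a list of tickets. Initially there is one block with an empty list. When task $j$ arrives:
>
> 1. **Scores.** Server $e\in S_j$ is a *candidate* if $I=I_{je}$ lies inside one block. Consider the tickets of that block that meet $I$. For $m\in\{1,R\}$, let $J$ have the $m$-th largest left end among them, and let $J'$ have the $m$-th smallest right end. The *left* and *right $m$-scores* of $e$ are
> $$\frac{\mathrm{left}(I)-\mathrm{left}(J)}{|I|},\qquad \frac{\mathrm{right}(J')-\mathrm{right}(I)}{|I|}.$$
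> Both are $+\infty$ if fewer than $m$ tickets meet $I$.
> 2. **Tickets.** For each side and each $m\in\{1,R\}$, select the $R/m$ candidates with the highest score, or all candidates if there are fewer. Break ties by server index. Issue $m$ copies of $I_{je}$ to each selected server $e$.
> 3. **Offloading.** If server $e$ was issued $t_e$ tickets, offload to it with probability $t_e/(4R)$. Drop the task with the remaining probability. The receiving server applies Fact 1.
> 4. **Cutting.** Add the tickets to their blocks' lists. If a block can be cut into two parts that each wholly contain at least $R$ of its tickets, make the leftmost such cut. Both new blocks start with empty lists.

At most $4R$ tickets are issued per task, so Step 3 is well defined. The blocks and lists evolve deterministically.

**Lemma 3.** *Let $M=K$ in general, and let $M=\min\{K,2E\}$ for common intervals. With $R=\lceil\varphi(M)\rceil$, Algorithm 2 is $O(\varphi(M))$-competitive for the interval problem.*

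*Proof.* See Appendix B. ∎

### D. Time Complexity Analysis

In Algorithm 1, a server decides whether it is willing in time linear in its queue length, as in the outage test of [1].

In Algorithm 2, a candidate reports four scores and is told how many tickets it was issued. Tickets can be stored as multiplicities of the $O(K^2)$ possible intervals. Apart from the routine of Fact 1, an arrival therefore costs $O(\log^2\rho)$ operations per contacted server.

## V. Lower Bounds and Optimality Proof

### A. From Intervals Back to Tasks

**Lemma 4.** *For integers $1\le a\le c\le\log_3\rho$, represent the interval $[a,c]$ by a task with deadline $3^c$ and size $3^c-3^{a-1}\in[1,\rho]$. A set of these tasks is feasible if and only if their intervals are pairwise disjoint.*

*Proof.* If the intervals are disjoint, run each task in $[3^{a-1},3^c)$. Now suppose $[a,c]$ and $[a',c']$ meet, and the first task runs before the second. Since $a'\le c$, the first has size at least $2\cdot3^{c-1}>3^{a'-1}$. This exceeds the latest start time of the second. ∎

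Lower bounds for the interval problem on $\lfloor\log_3\rho\rfloor$ cells thus carry over to tasks. Common intervals give identical servers.

### B. Deterministic Policies

The following is the halving argument of [7], included for completeness.

**Lemma 5.** *On one server with $2^h-1$ cells, no deterministic policy for the interval problem has ratio below $h$.*

*Proof.* We maintain a range $U$ of $2^i-1$ cells, starting with $i=h$. The policy holds at most one interval, and any interval it holds contains $U$. The offline solution has $h-i$ intervals, all outside $U$.

Present the first $2^{i-1}$ cells of $U$ as $I^-$, and the last $2^{i-1}$ as $I^+$. These two intervals and the held one all contain the middle cell, so at most one of them survives. If $I^+$ survives, give $I^-$ to the offline solution and remove its cells from $U$. Otherwise do the same with $I^+$. The invariant is preserved, and after $h$ rounds $\mathrm{OPT}\ge h$ while $\mathrm{ALG}\le1$. ∎

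### C. Randomized Policies

**Lemma 6.** *Let $h\ge2$ be even, with $K=h^h$ and $L=h$. No randomized policy for the interval problem has ratio below $h/4$ in either of these cases:*

1. *$E=h$, with intervals that may depend on the server;*
2. *$E=h^h$, with common intervals.*

*This holds even if each server may choose among all tasks it received after the last arrival.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *For common intervals, the optimal randomized ratio of the interval problem is $\Theta(\min\{L,\varphi(E),\varphi(K)\})$. For general intervals it is $\Theta(\min\{L,\varphi(K)\})$.*

*Proof.* Offloading to a uniformly random eligible server sends each task of an optimal solution to its optimal server with probability at least $1/L$. With Fact 1, this policy is $6L$-competitive. Lemma 3 gives the other upper bounds.

For the lower bounds, apply Lemma 6 with the largest even $h$ satisfying $h\le L$ and $h^h\le K$. For common intervals, also require $h^h\le E$. Unused cells and servers stay idle. This $h$ has the order of the stated minimum. If no such $h\ge2$ exists, the minimum is $O(1)$ and the trivial bound 1 suffices. ∎

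### D. Proof of Theorem 1

Lemmas 2, 4 and 5 give the deterministic entries. Lemma 4 and Corollary 1 give the randomized lower bounds.

For the randomized upper bounds, toss one fair coin at the start.

- On heads, make each task eligible only where it is loose, and run Algorithm 1.
- On tails, make each task eligible only where it is tight, and apply the policy of Corollary 1 to the spans. The queues are feasible by Lemma 1.

Split an optimal solution into loose and tight tasks. By Lemma 2, the first branch serves at least $1/14$ of the loose part.

On each server, the spans of the tight part cover every cell at most 8 times. They therefore split into 8 families of disjoint intervals, and the interval problem has optimum at least $1/8$ of the tight part. On identical servers these intervals are common. Since $K=\Theta(\log\rho)$, Corollary 1 gives the stated bounds.

Finally, MEC instances lie between the identical and unrelated classes, whose randomized ratios have the same order when $E\ge\log\rho$. ∎

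## VI. Conclusion

We have determined, up to constant factors, the worst-case cost of immediate offloading and irreversible dropping within a burst. For deterministic policies the whole loss already appears on one server, through dropping. Randomization reduces that loss to a constant, but choosing among many servers brings most of it back.

The results are asymptotic. We have not optimized the constants or run simulations, and we do not claim better performance than [1] on typical traffic. For MEC instances with $E<\log\rho$, we only place the randomized ratio between the two rows of Theorem 1. Geometric coverage constraints and arrivals during execution are not treated.

## Appendix A: Proof of Lemma 2

**Accepted tasks.** Let $n_i$ count the applications of Rule $i$. Rules 1 and 3 add a task and the others replace one, so $n_1+n_3=\mathrm{ALG}$.

A reservation opened by Rule 1 is replaced at most $\log K$ times by tight tasks. It is replaced at most once by a loose task, because bins are permanent. Hence $n_2\le(\log K+1)\mathrm{ALG}$, and at most $(\log K+2)\mathrm{ALG}$ reservations ever exist.

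Suppose Rule 4 removes a task of width $q$. The bin then has free space at least $q/2$, and all its widths are at most $q$. A task that does not fit has width above $q/2$, so Rule 4 cannot apply to this bin again before Rule 3 does. A bin that ends with $c$ tasks thus sees at most $c$ applications of Rule 4, and $n_4\le\mathrm{ALG}$.

In total, at most $(\log K+3)\mathrm{ALG}$ tasks are ever accepted.

**Refused tasks.** Consider a task of a fixed optimal solution that is never accepted. Its server in that solution was unwilling to take it.

Suppose the task is tight there, with span $I$. Mark the first, last and $\lceil|J|/2\rceil$-th cells of every reservation $J$ that ever exists on that server. The span $I$ met some current reservation $J$. If it contained no mark of $J$, then $J$ would not be a bin, and $I$ would lie inside $J$ with $|I|\le|J|/2$. Rule 2 would then have applied. So $I$ contains a mark. By Lemma 1, there are at most $24(\log K+2)\mathrm{ALG}$ such tasks over all servers.

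Suppose instead that the task is loose there, with width $w$. Its cell was a bin whose total width exceeded $1-w$, and every task in that bin had width below $2w$. If the bin ends with $c\ge1$ tasks, then $2cw>1-w$, so $w>1/(3c)$. By Lemma 1, fewer than $12c$ optimal tasks are refused at this bin. The total over all bins is at most $12\,\mathrm{ALG}$.

Adding the three counts gives $\mathrm{OPT}\le(25\log K+63)\mathrm{ALG}$. With only loose tasks, $n_2=0$ and no tight task is refused, so $\mathrm{OPT}\le14\,\mathrm{ALG}$. ∎

## Appendix B: Proof of Lemma 3

Call a server *active* if it is issued at least $R$ tickets in total. Let $N$ be the number of final blocks on active servers. At most $2N$ blocks ever exist on these servers. We prove that $\mathbb E[\mathrm{ALG}]\ge N/30$ and $\mathrm{OPT}=O(RN)$.

**Step 1: The gain.** Each final block of an active server wholly contains at least $R$ tickets issued to that server. This follows from the cutting rule, or from the definition of activity if the server was never cut.

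Different tasks are offloaded independently. The server therefore receives an interval inside this block with probability at least $1-\exp(-1/4)>1/5$. Intervals in different blocks are disjoint, and offloading does not depend on the coins used in Fact 1. Hence $\mathbb E[\mathrm{ALG}]\ge N/30$.

**Step 2: Centers.** Let $B$ be any block that ever exists. Call a ticket of its list *early* unless it comes from the task that causes $B$ to be cut. Every ticket used to compute a score is early.

Let $x_B$ be the leftmost cell of $B$ such that fewer than $R$ early tickets lie wholly to its right. Fewer than $R$ early tickets lie wholly to its left as well. Otherwise the early tickets alone would allow a cut just before $x_B$, and $B$ would have been cut sooner.

Call an early ticket *stray* if it misses $x_B$. A block has fewer than $2R$ stray tickets.

**Step 3: Rescaling the line.** Fix an optimal solution $O$. Give each cell a weight $\mu(k)\ge0$, and lay the cells along the real axis with these lengths. An interval $I$ of cells becomes a closed segment $[u(I),v(I)]$ of length $\mu(I)$.

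Define the *weighted* left and right scores as
$$\frac{u(I)-u(J)}{\mu(I)},\qquad\frac{v(J')-v(I)}{\mu(I)},$$
with $J$ and $J'$ as in Algorithm 2. Infinite scores remain infinite. We choose $\mu$ and a subset $O'\subseteq O$ with $|O'|\ge|O|/2$ such that every $j\in O'$ satisfies two properties.

- **(P1)** $1\le\mu(I_{je})\le M$ for all $e\in S_j$.
- **(P2)** In each of the four selections for $j$, every selected candidate has weighted score at least that of every unselected candidate.

If $M=K$, take $\mu\equiv1$ and $O'=O$. The weighted scores then equal the original ones.

Otherwise the intervals are common and $M=2E$. Let $\mu(k)$ be the number of tasks of $O$ whose interval ends at cell $k$. Each cell lies in at most $E$ intervals of $O$, so $\sum_{j\in O}\mu(I_j)\le E|O|$. Let $O'$ consist of the tasks of $O$ with $\mu(I_j)\le2E$. Then $|O'|\ge|O|/2$ and (P1) holds. Property (P2) holds because all candidates share the same $I$, and $u$ and $v$ are monotone in the interval ends. The weights are used only in the analysis.

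Let $\xi_B$ be any point in the segment of cell $x_B$. Put
$$b=\max\{4,\sqrt R\},\qquad D=1+\frac{\log M}{\log(b/2)}.$$
The choice $R=\lceil\varphi(M)\rceil$ gives $D=O(R)$ and $b\log M=O(R^2)$. A sequence in $[1,M]$ that grows by a factor at least $b/2$ at every step has at most $D$ terms.

**Step 4: Counting $O'$.** For $j\in O'$, let $e^*$ be its server in $O$. Assign $j$ to the first case below that applies at its arrival. All scores below are weighted. Arguments are given for the left side, and the right side is symmetric.

***Case 1: $e^*$ is not a candidate.*** The interval crosses a block boundary on $e^*$. Each boundary is crossed by at most one optimal interval of its server. There are at most $N$ such tasks.

***Case 2: Some candidate has an $R$-score above $b$.*** Suppose it is a left score. By (P2), the candidate selected for the left $R$-score also has score above $b$. It receives $R$ tickets and is therefore active. Charge $j$ to the block $B$ that receives them.

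Let $I_1,I_2,\dots$ be the intervals so charged to $B$, in arrival order, omitting the task that cuts $B$. Each has $R$ early copies in the list, so each contains $x_B$. When $I_{t+1}$ arrives, the $R$ copies of $I_t$ meet it. Hence
$$b\,\mu(I_{t+1})<u(I_{t+1})-u(I_t)\le\mu(I_t).$$
By (P1), there are at most $D$ of these intervals. This case contributes $O(ND)$ tasks.

In the remaining cases every candidate has finite $R$-scores, and so is active.

***Case 3: $e^*$ is issued a ticket.*** Charge $j$ to the block $B$ that receives it. The intervals charged to $B$ are pairwise disjoint. At most one contains $x_B$, fewer than $2R$ have stray tickets, and at most one has tickets that are not early. This case contributes $O(NR)$ tasks.

***Case 4: $e^*$ has a $1$-score above $1/b$.*** Suppose it is the left score. Since $e^*$ was not selected, $R$ other candidates were. By (P2), each has left $1$-score above $1/b$. Call the $R$ tickets issued in this selection *useful*.

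Among the useful tickets of a block $B$, fewer than $2R$ are stray and at most one is not early. Let $I_1,I_2,\dots$ be the others, in arrival order. They come from distinct tasks and all contain $x_B$. So $I_t$ meets $I_{t+1}$, and
$$u(I_{t+1})-u(I_t)>\mu(I_{t+1})/b.$$
Put $\delta_t=\xi_B-u(I_t)\in[0,M]$. Since $\mu(I_{t+1})\ge\max\{1,\delta_{t+1}\}\ge(1+\delta_{t+1})/2$, we obtain
$$1+\delta_t>\Big(1+\frac1{2b}\Big)(1+\delta_{t+1}).$$
A block therefore has $O(R+b\log M)=O(R^2)$ useful tickets. Each task in this case creates $R$ of them, so the case contributes $O(NR)$ tasks.

***Case 5: None of the above.*** Let $B$ be the block of $e^*$ that contains the interval of $j$. Write $[u,v]$ for the segment of this interval and $\ell=v-u\in[1,M]$ for its length. For fixed $B$, these segments have disjoint interiors.

The left $R$-score is at most $b$, so $R$ early tickets $J$ satisfy $u(J)\ge u-b\ell$. They cannot all lie wholly to the right of $x_B$. Hence
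$$\xi_B\ge u-b\ell.\tag{1}$$

First consider tasks whose segment is within distance $2\ell/b$ of $\xi_B$. At most one has $\xi_B$ in its interior. List those with $u\ge\xi_B$ from left to right. They satisfy
$$\ell_t\le u_{t+1}-\xi_B\le2\ell_{t+1}/b,$$
so there are at most $D$ of them. Counting both sides gives at most $2D+1$ such tasks per block.

For the other tasks, assume by symmetry that $\xi_B<u-2\ell/b$. The left $1$-score is at most $1/b$, so some early ticket $J$ meeting the interval has
$$y:=u(J)\in[u-\ell/b,\ v].$$
Then $\Delta:=y-\xi_B>\ell/b$, so $J$ is stray. Charge $j$ to $J$.

Fix $J$, which fixes $y$ and $\Delta$. At most one task charged to $J$ has $u<y\le v$. Every other has $u\ge y$, and (1) gives $b\ell\ge u-\xi_B\ge\Delta$. Their lengths thus lie in $[\Delta/b,\ b\Delta)$. Listed from left to right, they satisfy
$$\ell_t\le u_{t+1}-y\le\ell_{t+1}/b,$$
so there are at most two of them. Each stray ticket is therefore charged at most three times, and this case contributes $O(N(D+R))$ tasks.

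Summing the five cases gives $|O|\le2|O'|=O(RN)$. Together with Step 1, this proves the lemma. ∎

## Appendix C: Proof of Lemma 6

Identify the cells with the words of length $h$ over $\{1,\dots,h\}$, in lexicographic order. For a word $w$ shorter than $h$ and $t\le h/2$, let $I(w,t)$ be the set of cells that begin with $w$ followed by a letter greater than $t$. This set is an interval.

**The input.** Each server $e$ receives a random cell $x(e)$, generated one letter per phase. In phase $i=1,\dots,h$, let $w_e$ denote its first $i-1$ letters. Partition the servers into *rows* of $h$, using only these prefixes and the server indices. Process the rows one at a time as follows.

1. Assign the $i$-th letters of the row by a fresh uniformly random bijection onto $\{1,\dots,h\}$.
2. For $t=1,\dots,h/2$, present one task. It is eligible on the servers of the row whose $i$-th letter is at least $t$. Its interval on server $e$ is $I(w_e,t)$. Its *target* is the server whose letter equals $t$.

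When $E=h$, use a single row. When $E=h^h$, induction shows that exactly $h^{h-i+1}$ servers share each prefix of length $i-1$. We can then form every row from servers with the same prefix, which makes the intervals common. In both cases there are $hE/2$ tasks.

**The optimum.** A server $e$ is the target of at most one task per phase. The interval of that task in phase $i$ avoids all cells that share their first $i$ letters with $x(e)$. All later intervals on $e$ consist of such cells. Sending every task to its target is therefore feasible, and $\mathrm{OPT}=hE/2$.

**The policy.** Fix the coins of the policy, and consider the $t$-th task of a row. Condition on all bijections drawn before that of this row, and on which servers of this row have the letters $1,\dots,t-1$. This determines the input up to and including the current task, and hence the decision of the policy.

Under this conditioning, the target is uniform among the $h-t+1>h/2$ eligible servers. The expected number of tasks sent to their targets is thus at most $(2/h)(hE/2)=E$.

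If a task is sent to an eligible server $e$ other than its target, its interval there contains $x(e)$. Each server can keep at most one such task, even if it chooses after the last arrival. Hence $\mathbb E[\mathrm{ALG}]\le2E$.

Averaging over the coins of the policy, some fixed input has $\mathbb E[\mathrm{ALG}]\le2E$ and $\mathrm{OPT}=hE/2$. The ratio on that input is at least $h/4$. ∎
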